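# The Law of the Constrained Support Vector Machine on Gaussian Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the distribution of the classifier learned by the hard-margin support vector machine (SVM) on $n$ Gaussian features when its weight vector is confined to a closed convex set containing the origin. The data and the set are otherwise arbitrary. Given three scalar statistics, the classifier has exactly the conditional law of an unconstrained SVM with a randomly shifted regularizer, so the constraint acts through these three numbers only. The likelihood ratio between the two models is at most $4\sqrt{n/\pi}$, which is asymptotically optimal up to a factor of four. This gives a Gaussian comparison inequality for the solution itself, valid for every Borel event. For cones, we show further that the constraint is exactly equivalent to keeping a random number of features.

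## 1. Introduction

The study of linear classifiers on random data goes back to Cover [8] and Gardner [11]. Its main rigorous tool today is Gordon's comparison theorem [12] in the convex form of [21, 22], known as the convex Gaussian min-max theorem. It has been applied to the SVM [15], to the Lasso [7], and to conic constraints [13]. The theorem compares optimal *values*. To exclude an event concerning the solution, one must show that the event raises the value by more than its fluctuations. This limits the events that can be treated and typically costs a square root in accuracy: for Lipschitz statistics, the resulting rate is $n^{-1/4}$ instead of $n^{-1/2}$; see [7]. Stein's formula gives finer results for particular statistics under additional assumptions [6].

Nam, Sandine and Tran-Dinh [18] introduced an SVM whose weight vector must lie in a closed convex set $\Theta$, and proposed this constraint as a means of regularization. They showed that the solution is the projection onto $\Theta$ of a combination of the data weighted by the Lagrange multipliers. Their model raises the following question: *how does the learned classifier depend on $\Theta$?* We answer it for Gaussian features, starting from their projection formula.

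In the first part of the paper, we compute the law of the solution for every closed convex $\Theta\ni0$. Let $w_*$ be the weight vector, $v_*$ the classifier that it induces on the original data space, and $\Omega$ the polyhedron of classifiers with margin at least one. With $Z$ a standard Gaussian vector and $\mathcal P$ the Euclidean projection, our formula implies
$$
\mathbb P\big((\|w_*\|,v_*)\in E\big)\le 4\sqrt{\frac n\pi}\int_0^\infty \mathbb P\big((r,\mathcal P(rZ;\Omega))\in E\big)\,\frac{dr}{r}\tag{1.1}
$$
for every Borel set $E$. The right-hand side does not involve $\Theta$. No gap in the optimal value, constraint qualification, or relation between the dimensions is required.

The computation is of Kac–Rice type, a method applied to the asymptotics of convex empirical risk minimization in [5]. Here an identity for the derivative of a projection makes the determinant factor exactly, and an average over all right-hand sides bounds the resulting density. The closest exact result that we know is that of Amelunxen and Bürgisser [1] on linear conic programs with Gaussian data. We have not found an inequality of the form (1.1) in the literature, even for $\Theta=\mathbb R^n$.

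In the second part, we deduce that the test loss and the number of support vectors concentrate, with Gaussian tails, around functions of $\|w_*\|$ that are the same for all constraints. We then prove that a cone constraint has exactly the effect of reducing the number of features at random, in both the hard-margin and soft-margin models. This is a finite-sample counterpart, for all cones and for the whole classifier, of the halving of capacity by sign constraints found in [3]. It also extends to cones the threshold of [4] beyond which every point is a support vector; see also [14].

Section 2 collects the tools, Section 3 proves the exact law and (1.1), and Section 4 contains the applications.

We write $\operatorname{ri}$ for the relative interior, $N(v;\Omega)$ for the normal cone, and $d(z;\Theta)$ for the distance to $\Theta$. The density of $\mathcal N(0,r^2I)$ on a $k$-dimensional Euclidean space is $\gamma_r^k$, with $\gamma_r^0=1$. The standard normal distribution function is $\Phi$, and $\chi_k$ is the norm of a standard Gaussian vector in $\mathbb R^k$. On the unit sphere $S^{s-1}$, $du$ denotes surface measure (counting measure if $s=1$).

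## 2. Tools from Convex and Gaussian Analysis

### 2.1. Definitions and preliminaries

Throughout, $\Theta\subset\mathbb R^n$ is closed and convex, and $0\in\Theta$. Put
$$
w(z)=\mathcal P(z;\Theta),\qquad r(z)=\|w(z)\|,\qquad \kappa(z)=\langle z,w(z)\rangle .
$$
The convex function
$$
D(z)=\sup_{w\in\Theta}\big\{\langle z,w\rangle-\tfrac12\|w\|^2\big\}=\tfrac12\|z\|^2-\tfrac12d(z;\Theta)^2
$$
has the nonexpansive gradient $w(z)$. Hence the derivative $J=J(z)$ of $w$ exists almost everywhere and is symmetric and positive semidefinite. Where $J$ exists and $\langle z,Jz\rangle>0$, define
$$
J^\circ=J-\frac{Jz\,(Jz)^\top}{\langle z,Jz\rangle},\qquad \Delta_s(z)=(s-1)!\,\langle z,Jz\rangle\,\sigma_{s-1}(J^\circ),\quad s\ge1.
$$
Here $\sigma_j$ is the $j$th elementary symmetric function of the eigenvalues, and $\sigma_0=1$. Elsewhere, set $\Delta_s(z)=0$.

**Lemma 2.1.** *We have $\kappa(z)\ge r(z)^2$. Wherever $J^\circ$ is defined, it is positive semidefinite and $J^\circ z=J^\circ w(z)=0$. In particular, $\Delta_s\ge0$, and $\Delta_s=0$ for $s>n$.*

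*Proof.* Write $w=w(z)$. Since $0\in\Theta$, we have $\langle z-w,0-w\rangle\le0$, which is the first claim. The Cauchy–Schwarz inequality shows that $J^\circ$ is positive semidefinite, and $J^\circ z=0$ by definition. The projection is constant on the ray $w+\tau(z-w)$, $\tau\ge0$. Thus $Jw=Jz$, which gives $J^\circ w=0$. Finally, $J^\circ$ has rank at most $n-1$. ∎

We will use the area formula [9, Section 3.3]: if $\Psi\colon\mathbb R^s\to\mathbb R^s$ is Lipschitz and $h\ge0$ is Borel, then
$$
\int h(\xi)\,|\det\Psi'(\xi)|\,d\xi=\int\sum_{\xi\in\Psi^{-1}(p)}h(\xi)\,dp.\tag{2.1}
$$

For a polyhedral cone $K\subset\mathbb R^n$, the intrinsic volume $\nu_k(K)$ is the probability that the projection of a standard Gaussian vector onto $K$ lies in the relative interior of a $k$-dimensional face. The definition extends by continuity to all closed convex cones. Let $V_K$ be a random integer with $\mathbb P(V_K=k)=\nu_k(K)$. Its mean $\delta(K)$ is the statistical dimension of $K$, and $\operatorname{Var}V_K\le2\delta(K)$ by [17]. For a $k$-dimensional subspace, $V_K=k$. The next result is the conic kinematic formula; see [2] and [20, Section 6.5].

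**Theorem 2.2.** *Let $C,K\subset\mathbb R^n$ be closed convex cones, where $C$ is not a subspace, and let $Q$ be a uniformly distributed orthogonal matrix. Then*
$$
\mathbb P(C\cap QK\ne\{0\})=2\sum_{i+k-n\in\{1,3,5,\dots\}}\nu_i(C)\,\nu_k(K).
$$

### 2.2. Two Gaussian estimates

For an integer $s\ge1$ and $b>0$, let
$$
M_s(b)=\int_0^\infty\tau^{s-1}\gamma_1^1(b-\tau)\,d\tau,\qquad W_s(b)=\int_{\mathbb R^{s-1}}\frac{\gamma_1^{s-1}(q)}{(b^2+\|q\|^2)^{s/2}}\,dq .
$$

**Lemma 2.3.** *For all $s\ge1$ and $b>0$, we have $b\,W_s(b)\,M_s(b)\ge\frac12$.*

*Proof.* For $s=1$ the product is $\Phi(b)$. Let $s\ge2$. Up to a factor depending only on $s$, the function $b(b^2+\|q\|^2)^{-s/2}$ is the Poisson kernel on $\mathbb R^{s-1}$, whose Fourier transform is $e^{-b\|\omega\|}$. Plancherel's formula and polar coordinates give
$$
bW_s(b)=\frac1{(s-2)!}\int_0^\infty\theta^{s-2}e^{-b\theta-\theta^2/2}\,d\theta .
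$$
The constant is identified by letting $b\to\infty$, when both sides are asymptotic to $b^{1-s}$.

Multiply by $M_s(b)$ and substitute $x=\tau-\theta$, $y=\tau\theta$. This maps $(0,\infty)^2$ bijectively onto $\mathbb R\times(0,\infty)$, with Jacobian $\tau+\theta=\sqrt{x^2+4y}$. We obtain
$$
bW_s(b)M_s(b)=\frac12\int_0^\infty\frac{y^{s-2}e^{-y}}{(s-2)!}\int_{\mathbb R}\Big(1+\frac{x}{\sqrt{x^2+4y}}\Big)\gamma_1^1(x-b)\,dx\,dy .
$$
The term that is odd in $x$ has a nonnegative integral, because $\gamma_1^1(x-b)\ge\gamma_1^1(-x-b)$ for $x\ge0$. ∎

**Lemma 2.4.** *Let $a,k,r>0$ and $H(\beta)=\beta^ke^{-a\beta^2}/M_s(\beta/r)$ for $\beta>0$. Then*
$$
\sup_{\beta>0}H(\beta)\le2\sqrt{\frac k\pi}\int_0^\infty H(\beta)\,\frac{d\beta}\beta .
$$

*Proof.* The function $M_s$ is the convolution of a nondecreasing log-concave function with a Gaussian density. Hence $M_s'/M_s$ is nonnegative and nonincreasing. We have $\frac{d}{dx}\ln H(e^x)=k-A(x)$, where
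$$
A(x)=2ae^{2x}+\frac{e^x}{r}\,\frac{M_s'(e^x/r)}{M_s(e^x/r)} .
$$
Since $H(e^x)\to0$ as $x\to\pm\infty$, the maximum is attained at some $x_0$, and $A(x_0)=k$. For $y\ge0$,
$$
A(x_0-y)\ge e^{-2y}A(x_0)\ge k(1-2y).
$$
Therefore $H(e^{x_0-y})\ge H(e^{x_0})e^{-ky^2}$. Integrating over $y\ge0$ proves the lemma. ∎

## 3. Exact Law and Gaussian Comparison via Lagrange Multipliers

### 3.1. Problem statement

Let $\mathcal H=\mathbb R^d$, let $G$ be an $n\times d$ matrix with independent standard normal entries, and let $\Omega\subset\mathcal H$ be a nonempty polyhedral convex set with $0\notin\Omega$. We study the problem
$$
\min\ \tfrac12\|w\|^2\quad\text{s.t.}\quad w\in\Theta,\quad G^\top w\in\Omega .\tag{3.1}
$$
For a fixed training set $(\mathbf x_i,y_i)\in\mathcal H\times\{-1,1\}$, $i=1,\dots,m$, the relevant sets are
$$
\Omega_\eta=\Big\{v\in\mathcal H\ \Big|\ \sum_{i=1}^m\max\{0,1-y_i\langle v,\mathbf x_i\rangle\}\le\eta\Big\},\qquad0\le\eta<m .
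$$
They cover the following models.

- **Hard margin.** For $\Omega=\Omega_0$, problem (3.1) is the constrained SVM of [18] with feature vectors $G\mathbf x_i$.
- **Soft margin with a budget.** For $\eta>0$, the total slack is bounded by $\eta$.
- **Gaussian data.** If the $\mathbf x_i$ are orthonormal, the $G\mathbf x_i$ are independent standard Gaussian vectors.

No bound below depends on $d$. Data in an arbitrary Hilbert space are handled by taking $\mathcal H$ to be the span of the training points and any finite set of test points.

Let $\mathcal F$ be the event that (3.1) is feasible. On $\mathcal F$ there is a unique solution $w_*\ne0$. Put $r_*=\|w_*\|$ and $v_*=G^\top w_*$, so that a point $\mathbf x$ receives the score $\langle v_*,\mathbf x\rangle$. A *multiplier* is a vector $\xi\in\mathcal H$ such that
$$
w_*=\mathcal P(G\xi;\Theta),\qquad-\xi\in N(v_*;\Omega).\tag{3.2}
$$
These are the KKT conditions, and they are sufficient for optimality. For $\Omega_0$, the multipliers are the vectors $\sum_i\lambda_iy_i\mathbf x_i$ formed from the Lagrange multipliers of [18]. Set $u_*=\xi/\|\xi\|$ and $\beta_*=\langle v_*,u_*\rangle$. Let $s_*$ be the codimension of the face of $\Omega$ whose relative interior contains $v_*$. For $\Omega_0$ and linearly independent $\mathbf x_i$, this is the number of *support vectors*, meaning points with margin exactly one.

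The comparison model has no features and no set $\Theta$. For $r>0$ and a standard Gaussian vector $Z$ in $\mathcal H$, let
$$
v_r=\mathcal P(rZ;\Omega)=\operatorname*{arg\,min}_{v\in\Omega}\tfrac12\|v-rZ\|^2 .
$$
If $rZ\notin\Omega$, put $u_r=(v_r-rZ)/\|v_r-rZ\|$, and define $\beta_r$ and $s_r$ from $(v_r,u_r)$ as above.

### 3.2. Equality constraints

In this subsection, $G$ is a standard Gaussian $n\times s$ matrix. For $p\in\mathbb R^s$, consider
$$
\vartheta_G(p)=\inf\big\{\tfrac12\|w\|^2\ \big|\ w\in\Theta,\ G^\top w=p\big\}.\tag{3.3}
$$
For $\beta>0$, define a measure on $(0,\infty)$ by
$$
c_s(\beta,B)=\beta^{\,n-s+1}\int_{\{z\,|\,r(z)\in B\}}\Delta_s(z)\,\kappa(z)^{s-n-2}\,\gamma_1^n\Big(\frac{\beta z}{\kappa(z)}\Big)\,dz .\tag{3.4}
$$

**Lemma 3.1.** *Fix $p\ne0$.*

(a) *Almost surely, either (3.3) is infeasible or exactly one $\xi\in\mathbb R^s$ satisfies $G^\top w(G\xi)=p$. In the latter case, $w(G\xi)$ solves (3.3) and $\nabla\vartheta_G(p)=\xi$.*

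(b) *For every Borel function $\psi\ge0$, writing $\beta=\langle p,u\rangle$,*
$$
\mathbb E\Big[\psi\Big(r(G\xi),\frac{\xi}{\|\xi\|}\Big);\,\vartheta_G(p)<\infty\Big]=\int_{\{u\in S^{s-1}|\,\beta>0\}}\int\psi(r,u)\,\gamma_r^{s-1}(p-\beta u)\,c_s(\beta,dr)\,du .\tag{3.5}
$$

*Proof.* (a) The function $\vartheta_G$ is proper, convex and lower semicontinuous, with conjugate $\xi\mapsto D(G\xi)$. Hence $\partial\vartheta_G(p)=\Psi_G^{-1}(p)$, where $\Psi_G(\xi)=G^\top w(G\xi)$. For any $\xi$ in this set, $w(G\xi)$ solves (3.3).

A proper convex function on $\mathbb R^s$ is differentiable at almost every point of its domain, and it is differentiable exactly where its subdifferential is a singleton [19, Section 25]. By Fubini's theorem, the Borel set of pairs $(G,p)$ violating (a) is Lebesgue null. This set is invariant under $(G,p)\mapsto(GA,A^\top p)$ for invertible $A$. These maps act transitively on nonzero $p$ and preserve null sets of matrices. Thus its section at every $p\neq0$ is null.

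(b) Denote the left side of (3.5) by $I(p)$. We first prove the formula for almost every $p$. Let $h\ge0$ be Borel with $h(0)=0$. For $\xi\ne0$ the vector $G\xi$ has a density, so $\Psi_G'(\xi)=G^\top J(G\xi)G$ for almost all $(G,\xi)$. By (a) and (2.1),
$$
\int h(p)I(p)\,dp=\int\mathbb E\Big[h(\Psi_G(\xi))\,\psi\Big(r(G\xi),\frac\xi{\|\xi\|}\Big)\det\big(G^\top J(G\xi)G\big)\Big]d\xi .\tag{3.6}
$$
Write $\xi=tu$ with $t>0$ and $\|u\|=1$. Let $z=tGu$, and let $G'$ be the restriction of $G$ to $u^\perp$, which is independent of $z$. Points with $w(z)=0$ do not contribute, since $h(0)=0$. At all other points, $\kappa(z)>0$ and
$$
\Psi_G(\xi)=\frac{\kappa(z)}{t}\,u+q,\qquad q=G'^\top w(z).
$$
Given $z$, the vector $q$ has density $\gamma^{s-1}_{r(z)}$ on $u^\perp$.

The determinant in (3.6) vanishes if $\langle z,Jz\rangle=0$. Otherwise, the Schur complement formula gives
$$
\det(G^\top JG)=t^{-2}\langle z,Jz\rangle\det(G'^\top J^\circ G').
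$$
By Lemma 2.1, $J^\circ w(z)=0$. The last determinant therefore depends only on the components of the columns of $G'$ orthogonal to $w(z)$. In particular, *it is independent of $q$ given $z$*. Diagonalizing $J^\circ$ and using the Cauchy–Binet formula shows that its conditional mean is $(s-1)!\,\sigma_{s-1}(J^\circ)$.

Since $d\xi=t^{s-1}dt\,du$ and $z$ has density $t^{-n}\gamma_1^n(z/t)$, the right side of (3.6) equals
$$
\int du\int_{r(z)>0}dz\ \Delta_s(z)\,\psi(r(z),u)\int_0^\infty dt\ t^{s-n-3}\gamma_1^n(z/t)\int_{u^\perp}h\Big(\frac{\kappa(z)}t u+q\Big)\gamma^{s-1}_{r(z)}(q)\,dq .
$$
Substitute $t=\kappa(z)/\beta$, which turns $t^{s-n-3}dt$ into $\kappa(z)^{s-n-2}\beta^{n-s+1}d\beta$. Then put $p=\beta u+q$. As $h$ is arbitrary, (3.5) holds for almost every $p$.

It remains to treat an arbitrary $p_0\ne0$. First, $c_s(\beta_0,B)<\infty$ for every $\beta_0>0$ and every compact $B\subset(0,\infty)$. Otherwise, since $\beta^{s-n-1}c_s(\beta,B)$ is nonincreasing in $\beta$, the right side of (3.5) with $\psi=1_B(r)$ would be infinite whenever $0<\|p\|\le\beta_0$. The left side is at most one.

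Let $\psi$ be continuous, with compact support in $(0,\infty)\times\{u\mid\langle p_0,u\rangle>0\}$. By the finiteness just proved and dominated convergence, the right side of (3.5) is continuous at $p_0$. For the left side, write $p=A^\top p_0$, with $A$ tending to the identity as $p\to p_0$. The problems with data $(G,p)$ and $(GA^{-1},p_0)$ have the same solution, and
$$
\xi(G,p)=A^{-1}\xi(GA^{-1},p_0).
$$
The law of $GA^{-1}$ tends to that of $G$ in total variation, so $I(p)\to I(p_0)$. Hence (3.5) holds at $p_0$ for such $\psi$. These functions determine both measures, because $\langle p_0,\xi\rangle=\kappa(G\xi)>0$. ∎

The measure $c_s$ involves the curvature of $\Theta$, which is arbitrary. The next proposition bounds it without any estimate of that curvature.

**Proposition 3.2.** *For $1\le s\le n$, there is a Borel function $\ell_s$ on $(0,\infty)^2$ such that, for every $\beta>0$,*
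$$
c_s(\beta,dr)=\ell_s(r,\beta)\,r^{s-1}M_s(\beta/r)\,\frac{dr}r,\qquad0\le\ell_s\le4\sqrt{\frac{n-s+1}\pi}.\tag{3.7}
$$

*Proof.* Put $k=n-s+1$, fix $B=[r_0,r_1]\subset(0,\infty)$, and define
$$
L(\beta,B)=\int_B\frac{c_s(\beta,dr)}{r^{s-1}M_s(\beta/r)} .
$$
Let $R_G(p)=\sqrt{2\vartheta_G(p)}$ be the norm of the solution of (3.3). Since $\Theta$ is convex and contains $0$, the ratio $R_G(\rho\theta)/\rho$ is nondecreasing in $\rho>0$ for each $\theta\in S^{s-1}$. Hence, if $\rho<\rho'$ and both $R_G(\rho\theta)$ and $R_G(\rho'\theta)$ lie in $B$, then $\rho'/\rho\le r_1/r_0$. In polar coordinates, this gives
$$
\int_{\mathbb R^s}\mathbb P(R_G(p)\in B)\,\frac{dp}{\|p\|^s}\le|S^{s-1}|\ln\frac{r_1}{r_0}.
$$
By (3.5) and the substitution $p=\beta u+q$, the left side equals
$$
|S^{s-1}|\int_0^\infty\int_Br^{-s}W_s(\beta/r)\,c_s(\beta,dr)\,d\beta .
$$
Lemma 2.3 gives $r^{-s}W_s(\beta/r)\ge\big(2\beta r^{s-1}M_s(\beta/r)\big)^{-1}$. Consequently,
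$$
\int_0^\infty L(\beta,B)\,\frac{d\beta}\beta\le2\ln\frac{r_1}{r_0}.\tag{3.8}
$$

By (3.4), $L(\cdot,B)$ is an integral over $z$, with nonnegative weights independent of $\beta$, of the functions
$$
\beta\mapsto\beta^k\exp\Big(-\frac{\|z\|^2}{2\kappa(z)^2}\beta^2\Big)\Big/M_s\big(\beta/r(z)\big).
$$
Applying Lemma 2.4 to each of them and using (3.8), we get
$$
L(\beta,B)\le4\sqrt{k/\pi}\,\ln(r_1/r_0)\quad\text{for every }\beta>0 .
$$
Thus $L(\beta,\cdot)$ has a density bounded by $4\sqrt{k/\pi}$ with respect to $dr/r$. By Lebesgue's differentiation theorem, $\ell_s(r,\beta)=\liminf_{j\to\infty}jL(\beta,[r,re^{1/j}])$ is a jointly Borel version of this density. ∎

We set $\ell_s(r,\beta)=0$ if $\beta\le0$ or $s>n$. Since $c_s=0$ for $s>n$, the identity in (3.7) then holds for all $s\ge1$. The functions $\ell_s$ depend only on $\Theta$.

### 3.3. The law of the solution

We now return to problem (3.1).

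**Theorem 3.3.** *Almost surely on $\mathcal F$, the multiplier exists and is unique. For every Borel function $\psi\ge0$,*
$$
\mathbb E\big[\psi(r_*,v_*,u_*);\,\mathcal F\big]=\int_0^\infty\mathbb E\big[\psi(r,v_r,u_r)\,\ell_{s_r}(r,\beta_r);\ rZ\notin\Omega\big]\,\frac{dr}r .\tag{3.9}
$$

*Proof.* Fix a nonempty face $F$ of $\Omega$, of codimension $s$. Write $\operatorname{aff}F=p+T^\perp$, where $T$ is an $s$-dimensional subspace and $p\in T$. The cone $C_F=-N(v;\Omega)\subset T$ is the same for all $v\in\operatorname{ri}F$. Near any such $v$, the set $\Omega$ coincides with $p+K_F$, where
$$
K_F=\{h\in\mathcal H\mid\langle\xi,h\rangle\ge0\text{ for all }\xi\in C_F\}\supset T^\perp .
$$

Suppose that $v_*\in\operatorname{ri}F$. Then $w_*$ is a local, hence global, minimizer of $\frac12\|w\|^2$ subject to $w\in\Theta$ and $G^\top w\in p+K_F$. In particular, it solves (3.3) for the restriction $G_T$ of $G$ to $T$. If $p=0$, this forces $w_*=0$, which is impossible. Such a face also contributes nothing to the right side of (3.9), since $\beta_r=\langle p,u_r\rangle=0$ on it. We may therefore assume $p\ne0$.

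Discard the null event of Lemma 3.1(a), and let $\xi=\nabla\vartheta_{G_T}(p)$. We have $\vartheta_{G_T}(p+h)\ge\vartheta_{G_T}(p)$ for all $h\in K_F\cap T$. Hence $\langle\xi,h\rangle\ge0$ on $K_F$, so $\xi\in C_F$ and $\xi$ is a multiplier. Every multiplier lies in $T$ and solves the equation in Lemma 3.1(a), which proves uniqueness.

Conversely, suppose that the problem on $\operatorname{aff}F$ has a solution $w$ with multiplier $\xi\in C_F$ and $G^\top w\in\operatorname{ri}F$. Then (3.2) holds, so $w=w_*$. We have thus described the event $\{v_*\in\operatorname{ri}F\}$ in terms of the equality problem.

The pair $(w,\xi)$ depends only on $G_T$. Given $G_T$, the vector $G^\top w-p$ has density $\gamma_{\|w\|}^{d-s}$ on $T^\perp$. Let $U_F$ be the set of unit vectors in $C_F$, and write $\beta=\langle v,u\rangle=\langle p,u\rangle$. Equations (3.5) and (3.7) give
$$
\mathbb E[\psi(r_*,v_*,u_*);\,v_*\in\operatorname{ri}F]=\int_0^\infty\!\!\int_F\int_{U_F}\psi(r,v,u)\,\ell_s(r,\beta)\,\gamma_r^{d-1}(v-\beta u)\,r^{s-1}M_s(\beta/r)\,du\,dv\,\frac{dr}r .\tag{3.10}
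$$

In the comparison model, we have $rZ\notin\Omega$ and $v_r\in\operatorname{ri}F$ exactly when $rZ=v-\tau u$ with $v\in\operatorname{ri}F$, $u\in U_F$ and $\tau>0$. In these coordinates, Lebesgue measure is $\tau^{s-1}d\tau\,du\,dv$, and
$$
\gamma_r^d(v-\tau u)=\gamma_r^{d-1}(v-\beta u)\,\gamma_r^1(\beta-\tau).
$$
Integrating out $\tau$, we see that $(v_r,u_r)$ has density $\gamma_r^{d-1}(v-\beta u)\,r^{s-1}M_s(\beta/r)$ on $\operatorname{ri}F\times U_F$. Comparing this with (3.10) and summing over the finitely many faces proves (3.9). ∎

**Corollary 3.4.** *In the setting of Theorem 3.3, the following hold.*

(a) *On $\mathcal F$, the conditional law of $(v_*,u_*)$ given $(r_*,s_*,\beta_*)=(r,s,\beta)$ is, for almost every such value, that of $(v_r,u_r)$ given $rZ\notin\Omega$ and $(s_r,\beta_r)=(s,\beta)$. It depends neither on $\Theta$ nor on $n$.*

(b) *For every Borel set $E$,*
$$
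\mathbb P\big(\mathcal F,\ (r_*,v_*,u_*)\in E\big)\le4\sqrt{\frac n\pi}\int_0^\infty\mathbb P\big(rZ\notin\Omega,\ (r,v_r,u_r)\in E\big)\frac{dr}r .
$$
*In particular, (1.1) holds.*

*Proof.* The density in (3.9) is a function of $(r,s,\beta)$ alone, and it is at most $4\sqrt{n/\pi}$. ∎

**Remark 3.5.** (a) The factor $\sqrt n$ is necessary. Take $\Theta=\mathbb R^n$, $d=1$ and $\Omega=[1,\infty)$. Then $r_*$ has the law of $1/\chi_n$, and the density of $\ln r_*$ has maximum
$$
\frac{2(n/2)^{n/2}e^{-n/2}}{\Gamma(n/2)}=(1+o(1))\sqrt{\frac n\pi}.
$$
Events depending only on $r_*$ show that the constant in (1.1) cannot be smaller than this.

(b) The assumption $0\in\Theta$ cannot be dropped from (1.1). If $\Theta$ is a single nonzero point, the same choice of $\Omega$ gives $r_*$ an atom.

## 4. Applications to the Constrained Support Vector Machine

### 4.1. Test loss and support vectors via Gaussian comparison

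Fix $0<r_0<r_1$. Let $\mathcal F'$ be the event that (3.1) is feasible with $r_0\le r_*\le r_1$, and put
$$
\Lambda=4\sqrt{n/\pi}\,\ln(r_1/r_0).
$$

**Corollary 4.1.** *Let $\psi\colon\mathcal H\to\mathbb R$ be $L$-Lipschitz, and let $\bar\psi(r)=\mathbb E\,\psi(v_r)$. For every $t>0$,*
$$
\mathbb P\big(\mathcal F',\ |\psi(v_*)-\bar\psi(r_*)|>tLr_*\big)\le2\Lambda e^{-t^2/2}.
$$

*Proof.* The map $Z\mapsto\psi(\mathcal P(rZ;\Omega))$ is $Lr$-Lipschitz. By Gaussian concentration, it deviates from its mean by more than $tLr$ with probability at most $2e^{-t^2/2}$. Now apply (1.1). ∎

For the hinge loss $\psi(v)=\mathbb E\max\{0,1-y\langle v,\mathbf x\rangle\}$ on a test distribution, one can take $L=\|\mathbb E\,\mathbf x\mathbf x^\top\|^{1/2}$. The curve $\bar\psi$ is then determined by the training set and the test distribution. Up to the stated error, the constraint only selects a point on this curve.

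For isotropic test points of unit length, $L=d^{-1/2}$. With $r_0$ and $r_1$ fixed, the error is therefore $O(\sqrt{\ln n/d})$ with high probability. This holds uniformly over all training sets and all $\Theta$.

The next result concerns statistics that are discontinuous or sensitive to a single point.

**Corollary 4.2.** *Consider the hard-margin constrained SVM for $m$ independent standard Gaussian points in $\mathbb R^n$ with fixed labels. Let $\mu_1,\dots,\mu_m$ be the margins of these points. For every $t>0$,*
$$
\mathbb P\Big(\mathcal F',\ \sup_{\theta\ge1}\Big|\frac{\#\{i\mid\mu_i\le\theta\}}m-\Phi\Big(\frac\theta{r_*}\Big)\Big|>\frac t{\sqrt m}\Big)\le2\Lambda e^{-2t^2},
$$
$$
\mathbb P\big(\mathcal F',\ \max_i\mu_i>\max\{1,tr_*\}\big)\le\Lambda m\,e^{-t^2/2}.
$$

*Proof.* Take $d=m$, with the vectors $y_i\mathbf x_i$ forming the standard basis. Then $\Omega_0=[1,\infty)^m$, the margins are the coordinates of $v_*$, and $v_r$ has coordinates $\max\{1,rZ_i\}$.

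By [16], the empirical distribution function of the $Z_i$ differs from $\Phi$ by more than $t/\sqrt m$ with probability at most $2e^{-2t^2}$. Also, $\mathbb P(\max_iZ_i>t)\le me^{-t^2/2}$. Both claims now follow from (1.1). ∎

**Remark 4.3.** Taking $\theta=1$ shows that the number of support vectors is close to $m\Phi(1/\|w_*\|)$, whatever the constraint. For independent points, this particular count can also be estimated by the risk–complexity theory of Garatti and Campi [10]. Its exact distribution, for an arbitrary training set, is given by (3.9).

### 4.2. Cone constraints via intrinsic volumes

For cones, an exact description is available without conditioning, and it also covers the penalized soft-margin model. Let $K\subset\mathbb R^n$ be a closed convex cone, and let $\mathcal R\colon\mathcal H\to[0,\infty]$ be convex and lower semicontinuous. Consider
$$
\min\ \tfrac12\|w\|^2+\mathcal R(G^\top w)\quad\text{s.t.}\quad w\in K.\tag{4.1}
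$$
The indicator function of $\Omega_0$ gives the hard-margin model. The choice $\mathcal R(v)=\frac Cm\sum_i\max\{0,1-y_i\langle v,\mathbf x_i\rangle\}$ gives the soft-margin model of [18]. The *output* of (4.1) is the pair $(\|w_*\|,G^\top w_*)$, or the symbol "infeasible" when the value is infinite.

**Lemma 4.4.** *Let $K_1,K_2$ be random closed convex cones such that $\mathbb P(K_1\cap B\ne\emptyset)=\mathbb P(K_2\cap B\ne\emptyset)$ for every compact convex set $B$. Let $g=\frac12\|\cdot\|^2+h$, where $h\colon\mathbb R^n\to[0,\infty]$ is convex and lower semicontinuous. Then the minimizers of $g$ over $K_1$ and over $K_2$ have the same law, and the probabilities of infeasibility agree.*

*Proof.* Fix $\theta\in\mathbb R^n$. For $\varepsilon\ge0$, let $X_\varepsilon$ be the minimum of $g+\varepsilon e^{\langle\theta,\cdot\rangle}$ over $K_j$. When it is finite, let $w_\varepsilon$ be the minimizer. The event $X_\varepsilon\le a$ says that $K_j$ meets a fixed compact convex set. Hence the law of $X_\varepsilon$ does not depend on $j$.

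When $X_0<\infty$, we have
$$
e^{\langle\theta,w_\varepsilon\rangle}\le\frac{X_\varepsilon-X_0}\varepsilon\le e^{\langle\theta,w_0\rangle},
$$
and $w_\varepsilon\to w_0$ as $\varepsilon\downarrow0$ by strong convexity. Moreover, $\|w_0\|^2<2a$ on $\{X_0<a\}$. By dominated convergence, the right derivative of $\mathbb E\min\{X_\varepsilon,a\}$ at $\varepsilon=0$ is $\mathbb E[e^{\langle\theta,w_0\rangle};X_0<a]$.

Thus the compactly supported measures $\mathbb P(w_0\in\cdot\,,X_0<a)$ have the same Laplace transform for $j=1,2$, and so they coincide. Letting $a\to\infty$ finishes the proof. ∎

**Theorem 4.5.** (a) *For every closed convex cone $K$, the output of (4.1) has the same law as the output of the unconstrained problem that uses only the first $V_K$ features, where $V_K$ is independent of $G$.*

(b) *Let $K=\mathbb R^n_+$, and assume only that the rows of $G$ are independent and symmetrically distributed. Then the output has the same law as that of the unconstrained problem in which each feature is kept independently with probability $\frac12$.*

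*Proof.* (a) Identify $\mathbb R^k$ with $\mathbb R^k\times\{0\}\subset\mathbb R^n$. Let $Q$ be a uniformly distributed orthogonal matrix, independent of $(G,V_K)$. We check that $K_1=QK$ and $K_2=Q\mathbb R^{V_K}$ satisfy the hypothesis of Lemma 4.4.

This is clear if $B$ is empty or contains $0$. Otherwise, $\operatorname{cone}(B)$ is closed and is not a subspace. A cone meets $B$ exactly when it has a nonzero point in common with $\operatorname{cone}(B)$. Since the formula in Theorem 2.2 is linear in the intrinsic volumes of $K$,
$$
\mathbb P(QK\cap B\ne\emptyset)=\sum_k\nu_k(K)\,\mathbb P(Q\mathbb R^k\cap B\ne\emptyset).
$$

Apply Lemma 4.4 conditionally on $G$. The output for $(G,QK)$ equals the output for $(Q^\top G,K)$, and likewise for $\mathbb R^{V_K}$. Since $Q^\top G$ has the law of $G$, the claim follows.

(b) Expand the identity
$$
\prod_{j=1}^n\big(1_{\{w_j\ge0\}}+1_{\{w_j\le0\}}\big)=\prod_{j=1}^n\big(1+1_{\{w_j=0\}}\big).
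$$
Multiply it by $1_B$ and apply the Euler characteristic, the linear functional that takes the value one on the indicator of every nonempty compact convex set. This shows that $B$ meets equally many of the $2^n$ orthants and of the $2^n$ coordinate subspaces. Now repeat the proof of (a), with $Q$ a diagonal matrix of independent random signs. ∎

**Corollary 4.6.** *In the setting of Corollary 4.2, let $m\ge2$ and let $\Theta=K$ be a closed convex cone. The probability that the problem is feasible and every point is a support vector equals*
$$
\mathbb P\Big(V_K\ge m,\ \ \chi_{V_K-m+2}\ge\sqrt m\,\max_{i\le m}(Z_i-\bar Z)\Big).
$$
*Here the $Z_i$ are independent standard normal variables with average $\bar Z$. They are independent of $V_K$ and of the chi variable, which is drawn conditionally on $V_K$.*

*If $m\to\infty$ and $\delta(K)/(m\ln m)\to a$, this probability tends to $0$ for $a<2$ and to $1$ for $a>2$.*

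*Proof.* By Theorem 4.5(a), it suffices to prove the formula for $\Theta=\mathbb R^k$. The probability is zero for $k<m$, so let $k\ge m$. Let $\mathbf e$ be the vector of ones in $\mathbb R^m$. By the proof of Theorem 3.3, every point is a support vector exactly when the multiplier of (3.3) with $p=\mathbf e$ lies in $\mathbb R^m_+$, up to a null event.

In this case, $\kappa(z)=r(z)^2=\|z\|^2$. The product of the two Gaussian densities in (3.4) and (3.5) is then independent of $u$. Hence the direction of the multiplier has density proportional to $\langle\mathbf e,u\rangle_+^{k-m+1}$. This is also the law of the direction of
$$
\chi_{k-m+2}\,\frac{\mathbf e}{\sqrt m}-(Z-\bar Z\mathbf e),
$$
which proves the formula.

For the limit, $\max_i(Z_i-\bar Z)/\sqrt{2\ln m}\to1$ in probability. Chebyshev's inequality, applied with $\operatorname{Var}V_K\le2\delta(K)$ and $\operatorname{Var}\chi_k^2=2k$, gives the conclusion. ∎

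**Remark 4.7.** For $K=\mathbb R^n$, the threshold $2m\ln m$ is due to Ardeshir, Sanford and Hsu [4]. For sets other than cones, our results cover the soft-margin model only in its budget form. They do not cover the general regularizers also considered in [18], because the identity $Jw=Jz$ behind Lemma 2.1 can fail for a proximal mapping.
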